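# Group Trades and the Price of Anarchy in Matching Markets with Peer Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** When students are assigned to $m$ houses and care about living with their friends, a matching that is stable against pairwise swaps can lose a factor of order $m\gamma_m^*$ in welfare. Here $\gamma_m^*$ is the largest fraction of friendships that a matching can keep inside houses. We ask what changes when any group of students may redistribute its own seats, provided that no mover loses, some mover gains and total welfare rises. We study one-sided markets with an unweighted network, equal quotas that are exactly met, and common integer house values. If the maximum degree is $\rho$ times the average degree, the price of anarchy is $O(\min\{m\gamma_m^*,\rho/\gamma_m^*\})$, and this is tight up to constants for $\rho\ge2$. Beyond a threshold, therefore, more clustering improves the guarantee. For a fixed bound $\rho\geq 2$ the worst case is $\Theta(\sqrt m)$, attained when $\gamma_m^*$ has order $m^{-1/2}$. The improvement needs wide trades: if each house admits newcomers from at most $r$ houses, a loss of $\Omega(m/r)$ persists on almost regular, well-clustered networks.

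## 1 Introduction

Assignments of students to residences, pupils to classes and employees to offices share two features. Places are limited, and people care who is placed with them. Bodine-Baron, Lee, Chong, Hassibi and Wierman [3] modeled such peer effects by a friendship network. They studied *exchange-stable* matchings, in which no two students can profitably swap seats.

These matchings always exist, but they can be very inefficient. For one-sided markets with unweighted friendships, $m$ full houses of equal size and common integer house values, the price of anarchy is at most $1+2(m-1)\gamma_m^*$, and this is tight [3]. The parameter $\gamma_m^*$ measures how well the network divides into $m$ communities. The guarantee is thus weakest for networks with a clear community structure, where a good assignment matters most.

Collusion among friends is one of the motivations in [3], yet its stability notion lets only two students act together. This paper asks: *is clustering still a liability when whole groups can trade their seats?*

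Without quotas, a group of friends can simply gather in one house, and group deviations are known to give a constant price of anarchy [2, 9]. With quotas, a scattered group owns only a few seats in each house. Every seat it leaves must be filled by someone willing to move there. We show that this constraint has a cost, and determine its order.

Our results concern one-sided markets with common house values and no vacancies. With respect to existence (Section 3), we call a matching *group-stable* if no trade harms no mover, helps some mover and raises total welfare. Such matchings always exist. For trades between two students the definition is that of [3].

With respect to efficiency (Section 4), let $\rho$ be the ratio of maximum to average degree. Under the assumptions of the bound quoted above, the worst price of anarchy of group-stable matchings has order
$$\min\{m\gamma_m^*,\ \rho/\gamma_m^*\}\qquad(\rho\ge 2).$$
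The second term does not involve the number of houses or students, and it decreases with clustering. The upper bound needs no density assumption. It extends, with explicit extra factors, to weighted networks and unequal quotas. We also show that a loss linear in $m$ remains if each house admits newcomers from only boundedly many houses, or if students who do not move can veto a trade.

## 2 Model and notation

We use the model under which [3] proves its efficiency bounds.

**Matchings.** There is a set $S$ of $n$ students and a set $H$ of $m$ houses. House $h$ has quota $q_h\ge2$, and $\sum_h q_h=n$. Let $q_{\max}$ be the largest quota. A matching $\mu$ assigns each student $s$ a house $\mu(s)$, so that the set $\mu(h)$ of residents of $h$ has size $q_h$.

**Friendship network.** Friendships have symmetric weights $w(s,u)\ge0$, with $w(s,s)=0$ and largest value $w_{\max}>0$. Write $w(X,Y)=\sum_{s\in X,u\in Y}w(s,u)$. The degree of $s$ is $d(s)=w(s,S)$, and the total weight is $|E|=\frac12w(S,S)$. Let $E_{in}(\mu)$ be the total weight of the edges inside houses. The two network parameters are
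$$\gamma_m^*=\max_\mu\frac{E_{in}(\mu)}{|E|},\qquad \rho=\frac{\max_s d(s)}{2|E|/n}.$$

**Utilities and welfare.** House $h$ has a value $D_h\ge0$, common to all students, and houses have no preferences. The *peer utility* $f_s(\mu)$ is the weight from $s$ to her housemates. Her utility and the social welfare are
$$U_s(\mu)=D_{\mu(s)}+f_s(\mu),\qquad W(\mu)=\sum_sU_s(\mu)=2E_{in}(\mu)+\sum_hq_hD_h .$$
Let $W^*$ be the maximum welfare. A market is **simple** if all weights are $0$ or $1$, all $D_h$ are integers, and all quotas equal some $q$.

**Group stability.** A *trade* from $\mu$ is a matching $\mu'\ne\mu$. Its *movers* are the students whose house changes. Since all houses are full, the movers redistribute their own seats and nobody is evicted.

**Definition 1.** A trade is **blocking** if no mover's utility falls and some mover's utility rises. It is **approved** if, in addition, $W(\mu')>W(\mu)$. A matching is **group-stable** if it has no approved trade, and it is in the **core** if it has no blocking trade.

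A matching is exchange-stable in the sense of [3] if it has no blocking trade with two movers. The price of anarchy (PoA) of a stability notion is the largest ratio $W^*/W(\mu)$ over stable $\mu$.

## 3 Existence of group-stable matchings

The welfare condition in Definition 1 is often automatic. The following lemma adapts an observation of Rahn and Schäfer [9]. Our upper bounds use only trades of the kind it describes, and pairwise swaps.

**Lemma 1.** *Let $\mu,\mu'$ be matchings that agree outside a set $K$ of students. Suppose that $U_s(\mu')\ge2U_s(\mu)$ for all $s\in K$, with at least one strict inequality. Then $\mu'$ is an approved trade from $\mu$.*

**Theorem 2.** *Every sequence of approved trades is finite, and every welfare-maximizing matching is group-stable. Core matchings are group-stable, and group-stable matchings are exchange-stable.*

Both proofs are in Appendix A. Existence can fail without the welfare condition. The next example carries the cyclic examples known for coordination games [1, 9] over to full houses.

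**Example 1 (Empty core).** Take three houses with quota 7 and value 0. There are three teams $T_1,T_2,T_3$, each consisting of four mutual friends with weight 100, and six students with no friends. The remaining students $s_1,s_2,s_3$ are mutual friends with weight 2. Student $s_i$ also has a tie of weight 6 to one member of $T_i$ and a tie of weight 5 to one member of $T_{i+1}$, with indices modulo 3.

If some teams are split, they can reunite in the houses that hold no intact team, displacing only each other and friendless students. This trade is blocking. So suppose that $T_i$ lives in house $i$ for each $i$. The students $s_i$ can then move freely by trading with friendless students.

- If $s_i$ is in house $i+2$, she gains by moving to house $i$.
- Otherwise, if the three live apart, any one of them gains by moving to the house of her other team.
- Otherwise, some $s_i$ and $s_{i+1}$ share house $i+1$. Placing $s_i$ and $s_{i+2}$ in house $i$ raises the utility of $s_i$ from 7 to 8, and that of $s_{i+2}$ from at most 6 to 7.

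Hence the core is empty.

The choice between the two notions does not affect the order of the worst-case loss. Our upper bounds hold for all group-stable matchings, and the matchings that show tightness lie in the core.

## 4 Efficiency of group-stable matchings

### 4.1 Related models

Letting a coalition redistribute its own endowment goes back to Shapley and Scarf [11]. Massand and Simon [8] add network externalities to that market and study the existence and computation of stable allocations. Bilò, Monaco and Moscardelli [4] study existence, complexity and efficiency for coalitions of fixed sizes under three stability notions, all based on pairwise swaps. We know of no earlier efficiency bound for this model that exploits trades by larger groups.

Li, Micha, Nikolov and Shah [6], and Shah and Viswanathan [10], study a different core for balanced partitions of friends. There, any $q$ students may take over a whole house, whatever seats they hold. Brânzei and Larson [5] bound the price of anarchy of the core when coalition sizes are unrestricted. For coordination games without quotas, Rahn and Schäfer [9] prove a tight bound of $2\alpha$ for $\alpha$-approximate strong equilibria; the case $\alpha=1$ also follows from [2].

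Our proof borrows from [2, 9] the idea of removing unwilling players one at a time. Under quotas, removing a student also removes her seat, and the survivors must fill the surviving seats exactly. For this we use a weighted variant of a graph partition theorem of Ma and Wu [7, Theorem 14], proved in Appendix C.

### 4.2 Discussion of results

We begin with simple markets. The theorems of this section are proved in Appendix B.

**Theorem 3.** *In a simple market, every group-stable matching $\mu$ satisfies*
$$\frac{W^*}{W(\mu)}\le 1+\min\Big\{2(m-1)\gamma_m^*,\ \frac{C\rho}{\gamma_m^*}\Big\}\le 1+\sqrt{2C\rho m},$$
*where $C=2^{18}$.*

The first term of the minimum is inherited from [3], and the second is new. The constant is large and has not been optimized, so the improvement is asymptotic. The dependence on all three parameters is best possible.

**Theorem 4.** *Let $m\ge18$, $1/m\le\gamma_0\le1$ and $\rho_0\ge2$. There is a simple market with $m$ houses, all $D_h=0$, $\rho\le\rho_0$ and $\gamma_0/33\le\gamma_m^*\le2\gamma_0$, which has a core matching $\mu$ with*
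$$\frac{W^*}{W(\mu)}\ge\frac1{50}\min\Big\{m\gamma_0,\ \frac{\rho_0}{\gamma_0}\Big\}.$$

For $2\le\rho_0\le m$, take $\gamma_0=\sqrt{\rho_0/m}$. The two theorems then show that the worst PoA over simple markets with $\rho\le\rho_0$ is $\Theta(\sqrt{\rho_0m})$. The worst-case loss rises with clustering up to this value of $\gamma_0$ and falls afterwards.

The reason for the fall is that seats give a group its power. If the benefit of clustering goes to a fraction $t$ of the students, they may own only a fraction $t$ of each house. By trading among themselves, they can then each collect only about a fraction $t$ of their community. High clustering and comparable degrees force $t$ to be large.

The general theorem makes this precise. For a matching $\nu$ with $E_{in}(\nu)>0$, let $\tau(\nu)$ be the least size of a set $X$ of students with $\sum_{s\in X}f_s(\nu)>E_{in}(\nu)/2$. This is the least number of students who together enjoy more than a quarter of all peer utility.

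**Theorem 5.** *In any market of Section 2, let $\mu$ be group-stable, and let $n_+$ be the number of students with $U_s(\mu)>0$. Every matching $\nu$ with $E_{in}(\nu)>0$ satisfies*
$$E_{in}(\nu)\le2^{14}\,\frac{mq_{\max}}{\tau(\nu)}\,\big(W(\mu)+w_{\max}n_+\big).\tag{1}$$
*In particular, if all nonzero weights and house values are at least 1, then*
$$\frac{W^*}{W(\mu)}\le1+2^{18}\,w_{\max}\cdot\frac{mq_{\max}}{n}\cdot\frac{\rho}{\gamma_m^*}.\tag{2}$$

A few students of very high degree need not spoil (1). Let $\kappa=n\sum_sd(s)^2/(2|E|)^2$ be the normalized second moment of the degrees. For an optimal $\nu$, Cauchy–Schwarz gives $\tau(\nu)\ge n(\gamma_m^*)^2/(16\kappa)$. The PoA of a simple market is therefore also $O(\kappa/(\gamma_m^*)^2)$.

Next we ask which trades are responsible for the improvement. A trade has *width* at most $r$ if each house receives newcomers from at most $r$ other houses. Width one already includes pairwise swaps, swaps of arbitrarily large groups between two houses, and rotations of groups around a cycle of distinct houses.

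**Theorem 6.** *Let $1\le r\le m/4$ and $\varepsilon>0$. There is a simple market with $m$ houses, all $D_h=0$, $\rho\le1+\varepsilon$ and $\gamma_m^*\ge1-3r/m$, which has a matching $\mu$ with no blocking trade of width at most $r$ and with $W^*/W(\mu)\ge m/(4r)$.*

For $\varepsilon\le 1$, Theorem 3 bounds the loss of group-stable matchings in these same markets by an absolute constant. A constant guarantee thus requires trades of width $\Omega(m)$. It also requires that students who stay in place have no veto.

**Example 2 (Pareto optimality is not enough).** Let all $D_h=0$. Take $m$ disjoint cliques of size $q$, and let $\mu$ place $q/m$ members of each clique in each house. In each house choose one student, and replace her friendships by friendships with all her housemates. Any matching that separates two housemates harms one of the chosen students, so $\mu$ is Pareto optimal. Yet as $q\to\infty$ we have $\rho\to1$, $\gamma_m^*\to1$ and $W^*/W(\mu)\to m$.

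## 5 Concluding remarks

Whether community structure helps or hurts a housing market depends on which trades are possible. In simple markets with comparable degrees, well-clustered networks can lose a factor of order $m$ under pairwise swaps, but only a constant factor under group trades. The worst networks for group trades have intermediate clustering.

Several questions remain. We have no matching upper bound for trades of limited width; a natural guess is $O(\min\{m\gamma_m^*,\,m/r+\rho/\gamma_m^*\})$. Our proof builds a trade from a better matching, so it does not give an efficient algorithm for finding group-stable matchings. Finally, we have not treated two-sided markets, in which houses must also consent.

## Appendix A. Existence proofs

*Proof of Lemma 1.* Students outside $K$ keep their houses and their housemates outside $K$. By symmetry of the weights, together they lose at most $\sum_{s\in K}f_s(\mu)\le\sum_{s\in K}U_s(\mu)$. Hence
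$$W(\mu')-W(\mu)\ge\sum_{s\in K}\big(U_s(\mu')-2U_s(\mu)\big)>0 .$$
No mover loses, and some $s\in K$ gains. If $s$ is not a mover, then a friend $u\in K$ has moved into her house. In that case $U_u(\mu')>0$ and $U_u(\mu')\ge2U_u(\mu)$, so the mover $u$ gains. ∎

*Proof of Theorem 2.* Approved trades raise $W$, and there are finitely many matchings. This gives the first sentence. Approved trades are blocking, so core matchings are group-stable. In a trade with two movers the house values cancel, and the change in $E_{in}$ equals the sum of the two movers' gains (see also [3, Lemma 3]). Such a trade is therefore approved whenever it is blocking. ∎

## Appendix B. Proofs of the PoA theorems

### B.1 Proof of Theorem 5

We cut the houses of $\nu$ into small random blocks. We then discard students who are not offered enough, and houses in which too few seats remain. Any survivors could carry out an approved trade, so there are none. Counting the discarded edges gives the bound.

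Rescale all weights and house values so that $w_{\max}=1$. Write $q=q_{\max}$, $E^*=E_{in}(\nu)$ and $\tau=\tau(\nu)$. By Lemma 7, some set of at most $2n_+$ students meets every edge. Their peer utilities under $\nu$ sum to at least $E^*$, and each is at most $q$. Hence
$$\tau\le2n_+,\qquad E^*\le2qn_+ .\tag{3}$$
If $\tau<8m$, the second inequality gives $E^*\le16(mq/\tau)n_+$, which implies (1). So assume $\tau\ge8m$ and put $b=\lfloor\tau/(4m)\rfloor$. Then $2\le b\le q/4$ and $b-1\ge\tau/(12m)$.

*Step 1: random blocks.* Let $j=\lceil q/b\rceil$. Pad each set $\nu(h)$ with isolated dummies to size $jb$. Partition it uniformly at random into $j$ blocks of size $b$, and discard the dummies. Let $J$ be the weighted graph on $S$ formed by the edges inside blocks. Two housemates under $\nu$ share a block with probability
$$p=\frac{b-1}{jb-1}\ge\frac{\tau/(12m)}{5q/4}=\frac{\tau}{15mq}.\tag{4}$$
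Thus $J$ has expected total weight $pE^*$, and the degree $d_J(s)$ has mean $pf_s(\nu)$.

The block-mates of $s$ are sampled without replacement, so their indicators have nonpositive covariances. Since the weights are at most 1, $\operatorname{Var}d_J(s)\le pf_s(\nu)$. Consequently
$$\Sigma:=\sum_s\big(d_J(s)-pf_s(\nu)\big)^2\quad\text{satisfies}\quad\mathbb E\,\Sigma\le2pE^*.\tag{5}$$

*Step 2: removal.* Put $a_s=48U_s(\mu)+256$ if $U_s(\mu)>0$, and $a_s=0$ otherwise. Start with $K=S$ and apply the following rules for as long as possible.

1. If $s\in K$ has degree at most $a_s$ in the induced graph $J[K]$, remove $s$.
2. If $0<|K\cap\mu(h)|<4b$ for some house $h$, remove all of $K\cap\mu(h)$.

We claim that the final set $K$ is empty, for every outcome of $J$. Suppose not. By rule 1, every member of $K$ has a friend in $K$. By rule 2, that friend has a housemate in $K$. Lemma 7 then shows that $K$ contains a student of positive utility.

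The components of $J[K]$ have at most $b$ vertices, and each nonzero count $|K\cap\mu(h)|$ is at least $4b$. Apply Lemma 9 with these counts as the part sizes. It redistributes $K$ over its own seats, giving a matching $\mu'$ that agrees with $\mu$ outside $K$.

A student $s\in K$ with $U_s(\mu)>0$ has degree greater than $48U_s(\mu)+256$ in $J[K]$. She keeps at least $1/24$ of it in her house, so $U_s(\mu')>2U_s(\mu)$. The other members of $K$ have $U_s(\mu')\ge0=2U_s(\mu)$. By Lemma 1, $\mu'$ is an approved trade. This contradiction proves the claim.

*Step 3: counting.* Let $X$ be the set of students removed by rule 2. The rule applies at most once to each house, so $|X|<4bm\le\tau$. By the definition of $\tau$, $\sum_{s\in X}f_s(\nu)\le E^*/2$. Charge each edge of $J$ to an endpoint that is removed first. The total weight of $J$ is then at most
$$\sum_sa_s+\sum_{s\in X}d_J(s)\le48W(\mu)+256n_++\frac{pE^*}2+\sqrt{\tau\Sigma},$$
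by Cauchy–Schwarz. By (5),
$$\mathbb E\sqrt{\tau\Sigma}\le\sqrt{2\tau pE^*}\le pE^*/4+2\tau .$$
Taking expectations and using $\tau\le2n_+$ from (3), we obtain
$$pE^*\le192W(\mu)+1040n_+ .$$
With (4) this proves (1), since $15\cdot1040<2^{14}$.

For (2), return to the original scale and let $\nu$ be optimal. Then $\tau\max_sd(s)>\gamma_m^*|E|/2$, so $\tau>n\gamma_m^*/(4\rho)$. The hypothesis gives $n_+\le W(\mu)$ and $w_{\max}\ge1$. Substituting these into (1), and using $W^*\le W(\mu)+2E^*$, proves (2). ∎

### B.2 Proof of Theorem 3

Theorem 5 of [3] states, in particular, that every exchange-stable matching of a simple market satisfies $W^*\le(1+2(m-1)\gamma_m^*)W(\mu)$. By Theorem 2 this applies to group-stable matchings. The second term is (2) with $w_{\max}=1$ and $mq_{\max}=n$. Finally, the minimum of the two terms is at most their geometric mean. ∎

### B.3 Setup for the lower bounds

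In both constructions all $D_h=0$, and $q$ is a multiple of $m$ that tends to infinity while the other parameters stay fixed. Implied constants may depend on those parameters. We specify a matching $\mu$, subsets $B_h\subseteq\mu(h)$, and a symmetric function $P:S\times S\to[0,1]$ of edge probabilities. We extend $P$ to pairs of sets by summation.

Given a trade $\mu'$, its *cells* are the sets $X_{hg}=\mu(h)\cap\mu'(g)$. Put
$$z=\max_{h,g}\min\{|X_{hg}|,\ q-|X_{hg}|\}.$$
If $z=0$, the trade only relabels houses and is not blocking. A *test set* is a set $T$ equal to $X_{hg}$ or to $X_{hg}\cap B_h$, where $g\ne h$. It consists of movers. Its *nominal loss* is
$$P(T,\mu(h))-P(T,\mu'(g)).$$

Lemma 10 provides an unweighted network in which the true total loss of every test set is within $4mn^{2/3}z$ of its nominal loss. For large $q$, a trade with $z\geq1$ is therefore not blocking if some test set has nominal loss $\Omega(qz)$, with a constant independent of the trade. The lemma also lets us compute $\rho$, $\gamma_m^*$ and welfare ratios from $P$, up to $o(1)$.

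### B.4 Proof of Theorem 4

*Construction.* Put
$$k=\Big\lceil\frac{m\gamma_0}{9\rho_0}\Big\rceil,\qquad t=\frac km,\qquad\beta=\frac{30t}{m\gamma_0}.$$
Then $1/m\le t\le1/9$. Split each $\mu(h)$ into a set $A_h$ of size $tq$ and a set $B_h$ of size $(1-t)q$. Partition $\bigcup_hA_h$ into $k$ communities of size $q$, each with $q/m$ members in every house. Let $P=(\beta+Q)/(\beta+1)$, where
$$Q(s,u)=\begin{cases}1&\text{if $s,u$ lie in the same community,}\\ 4t&\text{if, for some $h$, one lies in $A_h$ and the other in $B_h$,}\\ t^2&\text{if both lie in the same $B_h$,}\\0&\text{otherwise.}\end{cases}$$

*Parameters.* Measure degrees and utilities in units of $q/(\beta+1)$. The second and third lines in the definition of $Q$ contribute
$$\eta=8t^2(1-t)+t^2(1-t)^2\le9t^2\le t$$
to the average degree. The average degree is $\beta m+t+\eta$, and the maximum degree is at most $\beta m+3/2$.

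The average utility under $\mu$ is $\beta+t/m+\eta\le\beta+10t^2$. Giving each community its own house yields at least $\beta+t$, and no matching yields more than $\beta+2t$. Up to $o(1)$, therefore,
$$\rho\le1+\frac{\gamma_0}{20t}\le1+\frac{9\rho_0}{20}<\rho_0,\qquad \frac{\gamma_0}{32}\le\frac{t}{\beta m+2t}\le\gamma_m^*\le\frac{\beta+2t}{\beta m}\le\frac{16\gamma_0}{15},$$
$$\frac{W(\mu)}{W^*}\le\frac{\beta+10t^2}{t}\le\frac{40}{m\gamma_0}+\frac{2\gamma_0}{\rho_0}\le\frac{42}{\min\{m\gamma_0,\rho_0/\gamma_0\}}.$$
The stated bounds follow for large $q$.

*Stability.* Consider a trade with $z\ge1$. The term $\beta$ contributes equally in every house, so we may compute losses with $Q$. A student of $B_h$ has $Q$-weight at least $t^2$ to each housemate and none to anyone else. If she lies in $X_{hg}$, she therefore loses at least
$$t^2(q-|X_{hg}|).\tag{6}$$

*Case 1: for some $h$, every cell contains fewer than $(1-t)|B_h|$ members of $B_h$.* More than $t|B_h|$ members of $B_h$ move. So some test set $X_{hg}\cap B_h$ has at least $t|B_h|/m$ members. By (6), each loses at least $t^3|B_h|$. The total loss is $\Omega(q^2)$, and hence $\Omega(qz)$.

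*Case 2: for every $h$, some cell $X_{h\pi(h)}$ contains at least $(1-t)|B_h|$ members of $B_h$.* This number is at least $(1-2t)q>q/2$. Hence $\pi$ is a permutation, and $z=q-|X_{h\pi(h)}|$ for some $h$. Fix such an $h$.

If $\pi(h)\ne h$, take $T=X_{h\pi(h)}\cap B_h$. It has more than $q/2$ members, and by (6) each loses at least $t^2z$.

If $\pi(h)=h$, some cell $T=X_{hg}$ with $g\ne h$ has between $z/m$ and $q/2$ members. By (6), each of its members from $B_h$ loses at least $t^2q/2$. A member from $A_h$ had $Q$-utility at least $4t(1-t)q\ge3tq$. In house $g$, at least $(1-2t)q$ residents belong to $B_{\pi^{-1}(g)}$ and are worth nothing to her. The others are worth at most 1 each, so she loses at least $tq$.

In every case some test set has nominal loss $\Omega(qz)$. Thus $\mu$ is in the core for large $q$. ∎

### B.5 Proof of Theorem 6

Partition $S$ into $m$ communities of size $q$, each with $q/m$ members in every house of $\mu$. Put $B_h=\mu(h)$, $\alpha=3r/m$, and
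$$(1+\alpha)P(s,u)=\mathbf 1[s,u\text{ in the same community}]+\alpha\,\mathbf 1[\mu(s)=\mu(u)].$$
In units of $q/(1+\alpha)$, every degree is $1+\alpha$ and every utility under $\mu$ is $(3r+1)/m$. Giving each community its own house yields utility $1+\alpha/m>1$. The claims about $\rho$, $\gamma_m^*$ and the welfare ratio follow for large $q$.

Consider a trade of width at most $r$ with $z\ge1$. Some cell $X_{hg}$ with $g\ne h$ has a size $x$ satisfying $\min\{x,q-x\}\ge z/m$. Indeed, if $z$ is attained by a cell $X_{hh}$, take the largest other cell inside $\mu(h)$.

Let $Y=\mu'(g)\setminus X_{hg}$. Its members come from at most $r$ houses of $\mu$, counting $g$ itself, and none comes from $h$. The number of pairs in $X_{hg}\times Y$ that share a community is therefore at most
$$\frac qm\min\{rx,\ q-x\}\le\frac{2r}m\,x(q-x).$$
Separation from former housemates costs the cell at least $\alpha x(q-x)$. Its nominal loss is thus at least
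$$\frac{r\,x(q-x)}{m(1+\alpha)}=\Omega(qz),$$
so the trade is not blocking for large $q$. ∎

## Appendix C. Technical lemmas

**Lemma 7.** *Let $\mu$ be group-stable. If $U_s(\mu)=0$ and $w(s,u)>0$, then every resident of $u$'s house other than $u$ has positive utility. Consequently, some set of at most $2n_+$ students meets every edge of positive weight.*

*Proof.* Student $s$ does not live with $u$. Suppose that a resident $v\ne u$ of $u$'s house has utility zero. Then swapping $s$ and $v$ is approved by Lemma 1, a contradiction.

Now take all students of positive utility, together with the students of zero utility whose housemates all have positive utility. By the first statement, this set meets every edge. Each house contains at most one student of the second kind, and she has a housemate because $q_h\ge2$. So there are at most $n_+$ students of the second kind. ∎

In the next two lemmas, graphs have edge weights in $[0,1]$. A vertex is *heavy* if its weighted degree is at least 256. A partition is *good* if every heavy vertex $v$ has weight at least $d(v)/24$ to its own part.

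**Lemma 8.** *Every graph on $N$ vertices has a good partition into parts of sizes $x$ and $N-x$, for each integer $x\in[N/3,2N/3]$.*

*Proof.* The first step follows the strategy of random choice and cleaning in [7]. The second obtains exact sizes in the presence of arbitrarily small weights. We may assume that some vertex is heavy, so $N>256$. Let $V$ be the vertex set, and write $\operatorname{vol}(X)=\sum_{v\in X}d(v)$.

*Step 1: two small sets that support almost every vertex.* Place each vertex independently in $R_1$ with probability $1/4$, in $R_2$ with probability $1/4$, and otherwise in neither. Fix $i\in\{1,2\}$, and let $Y_i$ be the set of heavy $v\in V$ with $w(v,R_i)<d(v)/8$.

The Chernoff bound gives $\Pr[v\in Y_i]\le e^{-d(v)/32}$. Since $de^{-d/32}$ decreases for $d\ge32$, we have $\mathbb E\operatorname{vol}(Y_i)\le256e^{-8}N$. The events $v\in Y_i$ and $v\in R_i$ are independent, so $\mathbb E\operatorname{vol}(Y_i\cap R_i)=\frac14\mathbb E\operatorname{vol}(Y_i)$.

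Repeatedly delete from $R_i$ a heavy vertex $v$ whose weight to the remaining set is less than $d(v)/24$. Let $Z_i$ be the deleted set and $C_i$ the final remainder. The edges inside $Z_i$ have total weight at most $\operatorname{vol}(Z_i)/24$. Each $v\in Z_i\setminus Y_i$ has weight at least $d(v)/12$ to vertices deleted earlier. Hence $\operatorname{vol}(Z_i\setminus Y_i)\le\operatorname{vol}(Z_i)/2$, which gives
$$\operatorname{vol}(Z_i)\le2\operatorname{vol}(Y_i\cap R_i).$$

Let $L_i$ be the set of heavy $v\in V$ with $w(v,C_i)<d(v)/24$. Each $v\in L_i\setminus Y_i$ has weight at least $d(v)/12$ to $Z_i$. Therefore
$$256|L_i|\le\operatorname{vol}(L_i)\le\operatorname{vol}(Y_i)+12\operatorname{vol}(Z_i)\le\operatorname{vol}(Y_i)+24\operatorname{vol}(Y_i\cap R_i),$$
and $\mathbb E|L_i|\le7e^{-8}N$.

By Markov's inequality, $|L_1|+|L_2|>N/30$ has probability at most $420e^{-8}<0.15$. By Hoeffding's inequality, each event $|R_i|>0.3N$ has probability at most $e^{-N/200}<0.3$. Fix an outcome that avoids all three events, and put
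$$L=(L_1\cup L_2)\setminus(C_1\cup C_2),\qquad F=V\setminus(C_1\cup C_2\cup L).$$
Then $|C_i|+|L|\le N/3$ and $|F|\ge4|L|$. If $C_i$ is placed in part $i$ for $i=1,2$, the degree condition holds on $C_1\cup C_2\cup F$, however $F$ and $L$ are distributed.

*Step 2: the exceptional vertices and the exact sizes.* Consider the polytope
$$\Big\{y\in[0,1]^F:\ \sum_{u\in F}w(v,u)y_u\le d(v)/2\ \text{ for all }v\in L\Big\}.$$
It contains the vector whose entries all equal $1/2$. An extreme point maximizing $\sum_uy_u$ has at most $|L|$ fractional coordinates. It therefore has at least $|F|/2-|L|\ge|L|$ coordinates equal to 1. So there is a set $F'\subseteq F$ with $|F'|=|L|$ and $w(v,F')\le d(v)/2$ for all $v\in L$.

Since $|C_1|+|L|\le x\le N-|C_2|-|L|$, we can distribute $F\setminus F'$ so that part 1, including $C_1$, has $x-|L|$ vertices. Next distribute $L$ so as to maximize the weight inside the two parts of $V\setminus F'$. Each $v\in L$ then has at least half of its weight to $V\setminus F'$ in its own part, which is at least $d(v)/4$. If $j$ vertices of $L$ went to part 1, add $|L|-j$ vertices of $F'$ to part 1 and the rest to part 2. ∎

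Iterating Lemma 8 would lose a constant factor each time. The next lemma obtains any number of parts while splitting each component at most once.

**Lemma 9.** *Suppose that every component of a graph has at most $b$ vertices. Let $k_1,\dots,k_\ell\ge4b$ be integers that sum to the number of vertices. Then there is a good partition with part sizes $k_1,\dots,k_\ell$.*

*Proof.* Assume $k_1\le\dots\le k_\ell$ and fill the parts in order. At stage $i$ we maintain the following: earlier parts are full, later parts are empty, part $i$ has $x\ge b$ free places, and the unplaced vertices form a union of components. This holds at stage 1.

If $i<\ell$, at least $x+k_{i+1}\ge2x$ vertices are unplaced. Collect unplaced components until their total size $N$ is at least $3x/2$. Then $N<3x/2+b\le3x$. By Lemma 8, their union has a good partition with sizes $x$ and $N-x$. Put the first set in part $i$ and the second in part $i+1$. Since
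$$N-x<x/2+b\le k_{i+1}/2+b,$$
part $i+1$ retains at least $k_{i+1}/2-b\ge b$ free places.

At stage $\ell$, put all remaining components in the last part. Every component has been kept whole or split once by a good partition, so the result is good. ∎

**Lemma 10.** *In the setting of Appendix B.3, let $\lambda=n^{2/3}$. For all large $q$ there is an unweighted network $w$ with the following properties.*

*(a) Every degree is within $m\lambda$ of $P(s,S)$, and the welfare of every matching $\nu$ is within $n\lambda$ of $\sum_hP(\nu(h),\nu(h))$.*

*(b) For every trade from $\mu$, the total utility loss of each test set is within $4m\lambda z$ of its nominal loss.*

*Proof.* Join distinct students $s,u$ independently with probability $P(s,u)$, and let $\xi=w-P$. We claim that, with probability tending to one,
$$|\xi(X,Y)|\le\lambda\sqrt{|X||Y|}\ \ \text{for all }X,Y\subseteq S,\qquad |\xi(s,\mu(h))|,\ |\xi(s,B_h)|\le\lambda\ \ \text{for all }s,h.\tag{7}$$
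The diagonal contributes at most $\sqrt{|X||Y|}$ to $|\xi(X,Y)|$. The remaining terms are independent and centered, with coefficients whose squares sum to at most $2|X||Y|$. By Hoeffding's inequality and a union bound, the first family fails with probability at most $4^n\cdot2e^{-(\lambda-1)^2}$. Likewise, the second fails with probability at most $4mn\,e^{-2(\lambda-1)^2/q}$. Both bounds tend to zero. Fix a network satisfying (7). Part (a) is then immediate.

For a test set $T\subseteq X_{hg}$, the difference between the true and the nominal loss is
$$\sum_{g'\ne g}\xi(T,X_{hg'})-\sum_{h'\ne h}\xi(T,X_{h'g}).$$
In each term, $X_{hg}$ and the other cell are disjoint subsets of a set of size $q$. One of them has size at most $q/2$, and hence at most $z$. So one argument of $\xi$ has at most $z$ elements.

Every cell has size at most $z$ or at least $q-z$. The other argument therefore has at most $z$ elements, or is obtained from some $\mu(h')$ or $B_{h'}$ by deleting at most $z$ elements. By (7), each of the $2(m-1)$ terms is at most $2\lambda z$ in absolute value. This proves (b). ∎
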